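# A Black-Box Reduction from Random-Design Prediction to Gaussian Denoising for Bounded Regression Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression estimators are best understood through their in-sample risk under Gaussian noise, whereas the quantity of interest is the error on unseen samples under unknown noise. Known ways of passing from the first to the second restrict the features, the estimator, or the function class.

We show that boundedness of the regression function $f$ suffices. Suppose $|f|\le B$ and the noise has conditional variance at most $\sigma^2$, with $B$ and $\sigma$ known. For every fixed-design estimator there is a predictor whose expected error is at most three times that estimator's in-sample risk under Gaussian noise of variance $4\max\{\sigma^2,B^2\}$. This holds simultaneously for all such $f$, all such noise laws, and all feature distributions. Over a known class that is totally bounded in the sup norm, the factor becomes $1+\epsilon$ and the variance becomes $(1+\epsilon)\sigma^2$, at an additive cost of $\mathcal O(1/n)$. If the class is also convex and the feature distribution is known, the minimax prediction error matches the minimax risk of the white noise model to the same accuracy. This covers Hölder balls of every positive smoothness, including cases where Le Cam equivalence fails. The reduction is not computationally efficient, and it cannot be if pseudorandom functions exist.

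## Introduction

We study regression with the squared loss. Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a pair $(x,y)$, and let $f(x)=\mathbb E[y\mid x]$. The goal is to predict $f(x')$ at an unseen feature $x'$.

Much of statistical theory concerns a simpler task, *Gaussian denoising*. There the features are fixed, the noise is Gaussian with known variance, and $f$ is estimated only at the observed features. Exact minimax constants, adaptive estimators, and risk formulas valid for every design are available for this task (Johnstone 2019; Chatterjee 2014; Bellec and Tsybakov 2016).

Wang (2019) used the in-sample risk as the benchmark for divide-and-conquer ridge regression and bounded the prediction error by $1+\epsilon$ times this benchmark. His passage to unseen samples shows that the empirical second moment of the features approximates the population one. It needs $n\gtrsim\tau d\log d/\epsilon^2$, where $d$ is the dimension and $\tau$ is the coherence of the feature distribution. As he notes, it does not extend to infinite-dimensional feature spaces.

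For general estimators there is a second obstacle. The risk of a linear estimator depends on the noise only through its variance, but a nonlinear estimator designed for Gaussian noise may fail under another law with the same variance.

### Main Results

We ask: *can the in-sample Gaussian risk of an arbitrary estimator be attained on unseen samples, with no assumption on the features and only a variance bound on the noise?*

For bounded regression functions the answer is yes, up to a constant factor and an increase of the Gaussian variance to order $\sigma^2+B^2$. Over classes that are totally bounded in the sup norm, both losses shrink to $1+\epsilon$, apart from an additive $\mathcal O(1/n)$. The bounds hold in expectation. They are attained by a new predictor, built from the risk function of the given estimator.

### Our Contributions

First, the reduction is pointwise in $f$, so it transfers adaptive and instance-dependent guarantees as well as worst-case rates. Second, it preserves leading constants over totally bounded classes. For convex classes of this kind, Gaussian noise is therefore least favorable up to $1+\epsilon$ and $\mathcal O(1/n)$. Third, for a known feature distribution and a Poisson sample size, we compare regression with white noise in both directions, for every bounded target and with no smoothness assumption.

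### Paper Organization

After fixing the model, we summarize the results and compare them with earlier work. Three sections give the proofs, and a fourth shows the limits of the reduction.

## Notation and Model Assumptions

Table 1: Commonly used notation.

| Notation | Definition |
|---|---|
| $n$, $N$ | number of training samples, and $N=n+1$ |
| $\rho$ | distribution of the features |
| $B$, $\sigma^2$ | bounds on the regression function and the noise variance |
| $M$ | $\sqrt{\sigma^2+B^2}$ |
| $P(\hat f)$ | prediction error of a predictor $\hat f$ |
| $R_g(s^2)$ | in-sample risk of a denoiser $g$ at Gaussian variance $s^2$ |

### Notation

We write $[N]=\{1,\dots,N\}$, and $Z$ denotes a standard Gaussian variable or vector. The random set $S_p\subseteq[N]$ contains each index with probability $p$, independently of everything else. Observing $Y_A=(Y_i)_{i\in A}$ includes observing $A$.

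A *binary response* with mean $u\in[-B,B]$ is a variable with values in $\{-M,M\}$ and expectation $u$. To *clip* is to project each value onto $[-B,B]$.

All functions are measurable, the feature space is standard Borel, and Hilbert spaces are separable. Estimators may be randomized, since averaging over their randomness cannot increase a squared error.

### Model Assumptions

Fix $B,\sigma>0$. A law of $(x,y)$ is *admissible* if
$$|f(x)|\le B\qquad\text{and}\qquad \operatorname{Var}(y\mid x)\le\sigma^2 .$$
The distribution $\rho$ is arbitrary. The noise may be heavy-tailed, and its law may depend on $x$. A *predictor* $\hat f$ is computed from $n$ samples, and its error is
$$P(\hat f)=\mathbb E\big(\hat f(x')-f(x')\big)^2 .$$

A *denoiser* is any map $g$ that takes a list $X$ of $N$ features and a vector in $\mathbb R^N$, and returns a vector in $\mathbb R^N$. Its risk function and in-sample risk at variance $s^2$ are
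$$r_X(\theta)=\mathbb E\|g(X,\theta+sZ)-\theta\|_2^2,\qquad R_g(s^2)=\tfrac1N\,\mathbb E_{X\sim\rho^N}\,r_X(f(X)).$$

In the *white noise model* at level $v$, one observes
$$G(h)=\langle h,f\rangle+\sqrt v\,\Xi(h),\qquad h\in L^2(\rho).$$
Here $\Xi$ is the centered Gaussian process whose covariance is the inner product of $L^2(\rho)$.

Given a class $\mathcal F$ and a set $\mathcal Q$ of feature distributions, we define three minimax risks.

- $P_n^*$ is the minimax value of $P(\hat f)$ over admissible laws with $f\in\mathcal F$ and $\rho\in\mathcal Q$.
- $R_n^*$ is the minimax value of $R_g(\sigma^2)$ over $f\in\mathcal F$ and $\rho\in\mathcal Q$.
- For $\mathcal Q=\{\rho\}$, $W^*(v)$ is the minimax squared $L^2(\rho)$ error over $\mathcal F$ in white noise at level $v$.

## Main Results and Comparisons

### The Reduction

The predictor inserts the test feature among the training features, which gives a design $X$ with one missing response. It first supposes that the responses are binary. It then solves a finite-dimensional convex program for a leave-one-out rule whose risk is at most a fixed multiple of $r_X(\theta)$ for all $\theta\in[-B,B]^N$. Finally, it evaluates the multilinear extension of this rule at the actual responses. The main work is to prove that the program is feasible.

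### Summary of Main Results

For every denoiser $g$ and every $s^2>\sigma^2+B^2$, Theorem 6 gives one predictor that satisfies, under every admissible law,
$$P(\hat f)\le\Big(1+\frac{B^2}{\sigma^2}\cdot\frac{s^2}{s^2-\sigma^2-B^2}\Big)R_g(s^2). \tag{1}$$
There is no additive term and no condition on $n$.

Let $0<\epsilon\le1/10$, and suppose that $f$ lies in one of $K$ known sup-norm balls of radius $\epsilon\sigma$. Theorem 8 gives
$$P(\hat f)\le(1+4\epsilon)\,R_g\big((1+4\epsilon)\sigma^2\big)+\frac{20M^2\log K}{\epsilon^3N}. \tag{2}$$
The radius does not shrink with $n$, so the last term is $\mathcal O(1/n)$ for every totally bounded class.

Finally, let $\mathcal F$ be convex and totally bounded in the sup norm, and let $\rho$ be known. If $nW^*(\sigma^2/n)\to\infty$, Theorem 10 gives
$$P_n^*\;\sim\;R_n^*\;\sim\;W^*(\sigma^2/n). \tag{3}$$
For example, (3) holds for Hölder balls on $[0,1]^d$ with uniform features, for every $d$ and every smoothness $\alpha>0$.

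### Related Works

Wang (2019) and Hsu, Kakade, and Zhang (2014) pass from fixed to random design by matrix concentration. For general classes, the same role is played by remainders that compare the empirical and population norms; see Kur, Putterman, and Rakhlin (2023). These results concern the original estimator and hold with high probability, so ours do not contain them. By changing the estimator we remove the conditions on the features. Forster and Warmuth (2002) did this for linear least squares; see also Mourtada, Vaškevičius, and Zhivotovskiy (2022).

Entropy methods determine minimax rates for broad classes (Yang and Barron 1999; Prasadan and Neykov 2025). Median-of-means methods give Gaussian-type rates under heavy tails (Lugosi and Mendelson 2020). These bounds are expressed through the complexity of a class and do not preserve leading constants. Sharp constants under general noise are known for particular classes, notably Sobolev ellipsoids (Golubev and Nussbaum 1990; Efromovich 1996).

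The closest general transfer principle is asymptotic equivalence in Le Cam's sense (Brown and Low 1996; Brown et al. 2002; Reiß 2008). It covers all bounded losses. However, it requires smoothness above $d/2$ and a specified noise law, either Gaussian or regular (Grama and Nussbaum 2002), and it fails for rough classes (Efromovich and Samarov 1996; Brown and Zhang 1998). We treat only squared error. In return, there is no smoothness threshold and the noise law may be unknown.

Our tools are classical and are credited where they are used. The plan of comparing mutual informations and then differentiating also appears in channel universality for low-rank estimation (Krzakala, Xu, and Zdeborová 2016; Deshpande, Abbe, and Montanari 2017). The comparisons there have additive errors. Ours has none, which allows it to handle arbitrarily small risks.

## Analysis of the Prediction Error

We first compare Bayes risks for binary responses. We then remove the prior and the restriction on the responses.

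### Analysis via Mutual Information

We use the following theorem of Guo, Shamai, and Verdú (2005). For a bounded random vector $\theta$, the function $\Psi(t)=I(\theta;\sqrt t\,\theta+Z)$ is concave, vanishes at zero, and satisfies
$$\Psi'(t)=\tfrac12\,\mathbb E\big\|\theta-\mathbb E[\theta\mid\sqrt t\,\theta+Z]\big\|_2^2 . \tag{4}$$

**Lemma 1.** *Let $U$ be finitely supported in $[-B,B]$, let $Y$ be a binary response with mean $U$, and let $\psi(t)=I(U;\sqrt t\,U+Z)$. For $p\in[0,1]$,*
$$I(U;Y)\ge\frac{\operatorname{Var}U}{2M^2}\qquad\text{and}\qquad\psi(p/M^2)\le p\,I(U;Y)\le\psi(p/\sigma^2).$$

*Proof.* Consider any observation $V$ with $\mathbb E[V\mid U]=U$ and $\mathbb E[V^2\mid U]\le M^2$. Let $Q_u$ be its law given $U=u$, and let $Q$ be its marginal law. The mixture $Q_{u,t}=(1-t)Q_u+tQ$ has mean $u_t=(1-t)u+t\,\mathbb EU$ and second moment at most $M^2$.

Applying
$$\int_0^1\frac{t(a-b)^2}{(1-t)a+tb}\,dt=a\log\frac ab-a+b$$
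to densities gives the known identity below (see Nishiyama and Sason 2020). The inequality after it is Cauchy–Schwarz:
$$\mathrm{KL}(Q_u\|Q)=\int_0^1\chi^2(Q_u\|Q_{u,t})\,\frac{dt}t\;\ge\;(u-\mathbb EU)^2\int_0^1\frac{t\,dt}{M^2-u_t^2}.$$
Equality holds for $V=Y$, because $Y^2=M^2$ and every function of $Y$ is affine. Averaging over $u$ proves the first claim. It also shows that $I(U;Y)\le I(U;V)$ for every such $V$.

Taking $V=U+\sigma Z$ and using concavity, we get
$$p\,I(U;Y)\le p\,\psi(1/\sigma^2)\le\psi(p/\sigma^2).$$
Finally, (4) gives $\psi(p/M^2)\le p\operatorname{Var}U/(2M^2)\le p\,I(U;Y)$. □

Now let $\theta$ have a finitely supported prior on $[-B,B]^N$, with arbitrary dependence between coordinates. Given $\theta$, let $Y_1,\dots,Y_N$ be independent binary responses with means $\theta_1,\dots,\theta_N$. Define
$$\Phi(p)=I(\theta;Y_{S_p}).$$
The next proof is the usual tensorization of the "more capable" order of Körner and Marton (1977).

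**Lemma 2.** *For $p\in[0,1]$, we have $\Psi(p/M^2)\le\Phi(p)\le\Psi(p/\sigma^2)$.*

*Proof.* Replace the Gaussian observations by the randomly erased binary ones, one coordinate at a time. At step $i$, let $O_i$ be either version of the $i$-th observation, and let $O_{-i}$ collect the others. The observations are independent given $\theta$, so
$$I(\theta;O_{-i},O_i)=I(\theta;O_{-i})+I(\theta_i;O_i\mid O_{-i}).$$
The first term is the same for both versions. For the erased binary version, the second term is $p\,I(\theta_i;Y_i\mid O_{-i})$. Apply Lemma 1 to the conditional law of $\theta_i$ given $O_{-i}$. □

**Lemma 3.** *Let $p\in(0,1]$ and $ps^2>M^2$, and put*
$$\kappa=1+\frac{B^2}{\sigma^2}\cdot\frac{ps^2}{ps^2-M^2}. \tag{5}$$
*Then*
$$\sum_{i=1}^N\mathbb E\operatorname{Var}\big(\theta_i\mid Y_{S_p\setminus\{i\}}\big)\le\kappa\;\mathbb E\big\|\theta-\mathbb E[\theta\mid\theta+sZ]\big\|_2^2 .$$

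*Proof.* The mutual information is affine in the inclusion probability of each coordinate. As in the area theorem for erasure channels (Ashikhmin, Kramer, and ten Brink 2004), it follows that
$$\Phi'(p)=\sum_{i=1}^NI\big(\theta_i;Y_i\mid Y_{S_p\setminus\{i\}}\big).$$
For $i\notin A$, we have $I(\theta_i;Y_i\mid Y_A)=H(Y_i\mid Y_A)-H(Y_i\mid\theta_i)$, which is nonincreasing in $A$. Hence $\Phi$ is concave.

By the first claim of Lemma 1, the sum to be bounded is at most $2M^2\Phi'(p)$. Put $q=M^2/s^2<p$. Concavity of $\Phi$, Lemma 2, and concavity of $\Psi$ give, in turn,
$$\Phi'(p)\le\frac{\Phi(p)-\Phi(q)}{p-q}\le\frac{\Psi(p/\sigma^2)-\Psi(1/s^2)}{p-q}\le\frac{p/\sigma^2-1/s^2}{p-q}\,\Psi'(1/s^2).$$
The last fraction equals $\kappa/M^2$, and (4) completes the proof. □

### Analysis via Minimax Duality

A function $a$ on $\{-M,M\}^A$ has a unique *multilinear extension* $\tilde a$ to $\mathbb R^A$, affine in each variable. The next lemma shows that binary responses are the worst case under a second moment bound.

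**Lemma 4.** *Let $a$ take values in a Hilbert space, and let $h$ be a point of that space. Let $y_j$, $j\in A$, be independent with means in $[-B,B]$ and $\mathbb Ey_j^2\le M^2$. Let $Y_j$ be independent binary responses with the same means. Then*
$$\mathbb E\|\tilde a(y)-h\|^2\le\mathbb E\|a(Y)-h\|^2 .$$

*Proof.* As a function of one coordinate, $\|\tilde a-h\|^2$ is a quadratic polynomial with nonnegative leading coefficient. Replacing $y_j$ by $Y_j$ preserves the first moment and does not lower the second. Replace the coordinates one at a time. □

**Lemma 5.** *Let $p$, $s$, and $\kappa$ be as in Lemma 3. For every denoiser $g$ and design $X$, there are functions $a_{i,A}:\mathbb R^A\to\mathbb R$, for $i\in[N]$ and $A\subseteq[N]\setminus\{i\}$, such that*
$$\sum_{i=1}^N\mathbb E\big(a_{i,S_p\setminus\{i\}}(y_{S_p\setminus\{i\}})-\theta_i\big)^2\le\kappa\,r_X(\theta) \tag{6}$$
*for all $\theta\in[-B,B]^N$ and all independent $y_j$ with $\mathbb Ey_j=\theta_j$ and $\operatorname{Var}y_j\le\sigma^2$. The functions can be chosen measurably in $X$.*

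*Proof.* We may clip $g$. This does not increase $r_X$ on the cube and makes it continuous.

First consider binary responses. A rule with values in $[-B,B]$ is a finite table, so such rules form a compact convex set. Let $L(a,\theta)$ be the left side of (6) for a rule $a$ and binary responses. It is continuous, and it is convex in $a$.

By the minimax theorem (Sion 1958), with $\pi$ ranging over finitely supported priors,
$$\min_a\sup_\theta\big[L(a,\theta)-\kappa r_X(\theta)\big]=\sup_\pi\min_a\mathbb E_\pi\big[L(a,\theta)-\kappa r_X(\theta)\big].$$
For a given $\pi$, let $a$ consist of the posterior means. Since $\mathbb E_\pi r_X(\theta)$ is at least the Gaussian Bayes risk, Lemma 3 shows that the right side is at most zero. So some rule satisfies (6) for binary responses.

The set of such rules is compact and convex. By continuity, it is cut out by the constraints at countably many $\theta$. Its point of minimum norm is therefore measurable in $X$. Extend this rule multilinearly and apply Lemma 4, using $\mathbb Ey_j^2\le\sigma^2+B^2$. □

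### Main Theorem

**Theorem 6.** *For every denoiser $g$ and every $s^2>\sigma^2+B^2$, there is a predictor, depending only on $g$, $s$, $\sigma$, and $B$, that satisfies (1) under every admissible law. There is also a predictor that satisfies, under every admissible law,*
$$P(\hat f)\le3\,R_g\big(4\max\{\sigma^2,B^2\}\big).$$

*Proof.* We use the leave-one-out argument of Haussler, Littlestone, and Warmuth (1994). Insert $x'$ into the list of training features at a uniformly random position $i$, and call the result $X$. Take the functions of Lemma 5 with $p=1$, and evaluate $a_{i,[N]\setminus\{i\}}$ at the training responses.

The list $X$ has law $\rho^N$ and is independent of $i$. Given $X$, the responses are independent with means $f(X)$ and variances at most $\sigma^2$. Dividing (6) by $N$ and averaging over $X$ gives (1).

For the second claim, replace both $\sigma$ and $B$ by their maximum. Every admissible law remains admissible, and $s^2=4\max\{\sigma^2,B^2\}$ gives $\kappa=3$. □

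## Analysis of the Leading Constant

When $B/\sigma$ is small, both losses in (1) can be made close to one. We therefore apply Lemma 5 around each center of a cover and select a center on held-out responses.

### Analysis via Hold-Out Selection

The following is a standard hold-out bound; compare Györfi et al. (2002, Chapter 7).

**Lemma 7.** *Let $D_1,\dots,D_K\ge0$ and $b>0$ be constants. Suppose that the random variables $L_k$ satisfy $\mathbb EL_k=D_k$ and*
$$\mathbb E\,e^{-t(L_k-D_k)}\le e^{t^2bD_k}\qquad\text{for }0\le t\le1/b .$$
*If $\hat k$ minimizes $L_k$ and $\epsilon\in(0,1)$, then*
$$(1-\epsilon)\,\mathbb ED_{\hat k}\le\min_kD_k+\frac b\epsilon\log K .$$

*Proof.* For $t=\epsilon/b$, we have $\mathbb Ee^{t((1-\epsilon)D_k-L_k)}\le1$. Summing over $k$ and applying Jensen's inequality gives $\mathbb E\max_k[(1-\epsilon)D_k-L_k]\le t^{-1}\log K$. Moreover, $\mathbb EL_{\hat k}\le\min_kD_k$. □

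We verify the hypothesis as follows. Let $u,\theta\in[-B,B]$, and let $Y$ be a binary response with mean $\theta$. The variable $\ell=(u-Y)^2-(\theta-Y)^2$ satisfies
$$\mathbb E\ell=(u-\theta)^2,\qquad|\ell|\le4M|u-\theta|\le8M^2 . \tag{7}$$
For sums of independent terms, we combine (7) with $e^{-w}\le1-w+w^2$ for $|w|\le1$.

### Main Theorem

**Theorem 8.** *Let $0<\epsilon\le1/10$, and fix functions $c_1,\dots,c_K$. For every denoiser $g$, there is a predictor that satisfies (2) under every admissible law with $\min_k\|f-c_k\|_\infty\le\epsilon\sigma$.*

*Proof.* Fix a design $X$, and put $\theta=f(X)$, $p=1-\epsilon$, and $s^2=(1+4\epsilon)\sigma^2$. Draw $S=S_p$. Then put each index outside $S$ into a validation set $V$, independently with probability $\epsilon$.

*Candidates.* For each $k$, apply Lemma 5 with $\epsilon\sigma$ in place of $B$ to the denoiser
$$z\mapsto g(X,z+c_k(X))-c_k(X).$$
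By (5), its constant is
$$\kappa=1+\epsilon^2\,\frac{(1-\epsilon)(1+4\epsilon)}{3\epsilon-5\epsilon^2}\le1+\epsilon .$$
Evaluate the resulting rule at the centered responses $y_j-c_k(x_j)$, $j\in S$. Add $c_k$ back and clip. This gives predictions $u_i^k$ for $i\notin S$. Let
$$D_k=\sum_{i\notin S}(u_i^k-\theta_i)^2 .$$
The event $i\notin S$ has probability $\epsilon$ and is independent of $S\setminus\{i\}$. Using (6) for a center within $\epsilon\sigma$ of $f$, we obtain
$$\mathbb E\min_kD_k\le\epsilon(1+\epsilon)\,r_X(\theta).$$

*Selection.* Condition on $S$ and $y_S$. Suppose first that the responses on $V$ are binary, with values $\pm M$ for the original $M$. Choose the candidate with the least squared error on $V$. This choice minimizes
$$L_k=\frac1\epsilon\sum_{i\in V}\big[(u_i^k-Y_i)^2-(\theta_i-Y_i)^2\big].$$
By (7), Lemma 7 applies with $b=16M^2/\epsilon$, where the randomness is that of $V$ and $Y_V$.

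For each $V$, the selected vector is a function of $Y_V$. Let $\hat\theta$ be its multilinear extension evaluated at the actual responses $y_V$. Lemmas 4 and 7 give
$$(1-\epsilon)\,\mathbb E\sum_{i\notin S}(\hat\theta_i-\theta_i)^2\le\epsilon(1+\epsilon)\,r_X(\theta)+\frac{16M^2\log K}{\epsilon^2}.$$

*Prediction.* The event $i\notin S\cup V$ has probability $\epsilon(1-\epsilon)$. Therefore
$$\sum_{i=1}^N\mathbb E\big[(\hat\theta_i-\theta_i)^2\mid i\notin S\cup V\big]\le\frac{1+\epsilon}{(1-\epsilon)^2}\,r_X(\theta)+\frac{16M^2\log K}{\epsilon^3(1-\epsilon)^2}.$$
Insert $x'$ at a uniformly random position $i$, draw $(S,V)$ conditionally on $i\notin S\cup V$, and output $\hat\theta_i$. This never reads the missing response. Dividing by $N$, averaging over $X$, and using $\epsilon\le1/10$ gives (2). □

## Analysis of the White Noise Model

When $\rho$ is known, a second reduction applies to arbitrary Hilbert-valued statistics and loses no factor in the risk.

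### Analysis via Exponential Statistics

A *Poisson sample* of size $\lambda$ is an unordered i.i.d. sample whose size is Poisson with mean $\lambda$. The next proof pairs the exponential vectors of the Gaussian and Poisson Fock spaces (Janson 1997; Last and Penrose 2011).

**Theorem 9.** *Fix $\rho$ and $\lambda>0$.*

*(a) Let $T$ be a bounded statistic of white noise at level $M^2/\lambda$. There is a statistic of the Poisson sample that has the same mean as $T$ and no larger second moment, under every law with $x\sim\rho$ and $\mathbb E[y^2\mid x]\le M^2$.*

*(b) Let $T$ be a bounded statistic of the Poisson sample with binary responses. There is a statistic of white noise at level $\sigma^2/\lambda$ that has the same mean as $T$ and no larger second moment, for every $f$ with $|f|\le B$.*

*Proof.* For bounded functions $a$ and $h$, define
$$E_h=e^{G(h)-v\|h\|^2/2},\qquad F_{a,h}=e^{-\mathbb Ea(x)}\prod_i\Big(1+\frac{a(x_i)+h(x_i)y_i}\lambda\Big).$$
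A Poisson sample satisfies $\mathbb E\prod_iu(x_i,y_i)=e^{\lambda(\mathbb Eu-1)}$ for integrable $u$. Hence $E_h$ and $F_{a,h}$ both have mean $e^{\langle h,f\rangle}$, and
$$\mathbb E[E_hE_{h'}]=e^{\langle h+h',f\rangle}\exp\big(v\langle h,h'\rangle\big),$$
$$\mathbb E[F_{a,h}F_{a',h'}]=e^{\langle h+h',f\rangle}\exp\big(\lambda^{-1}\mathbb E[(a+hy)(a'+h'y)]\big).$$

If two kernels satisfy $0\preceq K_1\preceq K_2$, the Schur product theorem shows that their entrywise exponentials are ordered in the same way.

For (a), take $a=a'=0$. Then $\mathbb E[hh'y^2]\preceq M^2\langle h,h'\rangle$ as kernels. So for any vector coefficients $w_j$, the statistic $\sum_jw_jF_{0,h_j}$ has the same mean as $\sum_jw_jE_{h_j}$ and no larger second moment.

For (b), binary responses give
$$\mathbb E[(a+hy)(a'+h'y)]=\mathbb E[(a+hf)(a'+h'f)]+\mathbb E[hh'(M^2-f^2)]\succeq\sigma^2\langle h,h'\rangle .$$
So $\sum_jw_jE_{h_j}$ has the same mean as $\sum_jw_jF_{a_j,h_j}$ and no larger second moment.

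It remains to pass from finite combinations to $T$. Let $Q_f$ be the law of the data from which $T$ is computed. The finite combinations are dense in $L^4(Q_0)$. In (a), this is the density of Gaussian exponentials (Janson 1997, Chapter 2). In (b), they include all products $\prod_iu(x_i,y_i)$ with $0\le u\le1$, which form a multiplicative family generating the $\sigma$-field.

The second moment of $dQ_f/dQ_0$ is $e^{\lambda\|f\|^2/M^2}\le e^\lambda$ in both cases. By Cauchy–Schwarz, we can choose combinations $T_m$ with $\|T_m-T\|_{L^2(Q_f)}\le2^{-m}$ for all relevant $f$. Apply the comparison to $T_{m+1}-T_m$. The counterparts of $T_m$ then converge almost surely and in $L^2$ under every relevant law. Their limit, set to zero where it does not exist, is the required statistic. □

Equal means and ordered second moments give ordered squared errors for every target. Consider any bounded target, such as a nonlinear functional of $f$, and any class of functions bounded by $B$. For a Poisson sample with $\mathbb E[y^2\mid x]\le\sigma^2+B^2$, the minimax risk thus lies between the white noise minimax risks at levels $\sigma^2/\lambda$ and $(\sigma^2+B^2)/\lambda$.

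### Main Theorem

**Theorem 10.** *Let $\mathcal F$ be convex, bounded by $B$, and totally bounded in the sup norm. For every $\eta>0$, there is a constant $C=C(\eta,\sigma,B,\mathcal F)$ such that, for all $n$ and every set $\mathcal Q$ of feature distributions,*
$$R_n^*\le P_n^*\le(1+\eta)R_n^*+C/n .$$
*If $\mathcal Q=\{\rho\}$, then also*
$$P_n^*\le(1+\eta)W^*(\sigma^2/n)+C/n\qquad\text{and}\qquad W^*(\sigma^2/n)\le(1+\eta)P_n^*+C/n .$$

*Proof.* Fix $\epsilon\le1/10$, small in terms of $\eta$. Cover $\mathcal F$ by sup-norm balls of radius $\epsilon\sigma$ with centers $c_1,\dots,c_K$. All three risks are at most $B^2$, so we may assume $n\ge1/\epsilon$. Below, "minimax" estimators are clipped and are optimal to within $1/n$.

*Scaling.* Multiplying the Gaussian variance by $c\ge1$ multiplies $R_n^*$ or $W^*$ by at most $c$. Indeed, contract the data toward a fixed member of $\mathcal F$ by the factor $c^{-1/2}$. The contracted signal lies in $\mathcal F$ by convexity. Estimate it and undo the contraction.

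*In-sample risk.* Theorem 8 and scaling give $P_n^*\le(1+4\epsilon)^2R_n^*+C/n$. Conversely, a predictor defines a denoiser that predicts each coordinate from the other $n$ samples. Gaussian noise is admissible, so $R_n^*\le P_n^*$.

*From white noise to regression.* Hold out $m=\lceil\epsilon n\rceil$ samples. From the rest, draw a Poisson sample of size $\lambda=(1-3\epsilon)n$. By Chebyshev's inequality, too few samples remain with probability at most $1/(\epsilon^2n)$. In that case output zero.

For each $k$, apply Theorem 9(a) to the responses $y-c_k(x)$, with $(1+\epsilon^2)\sigma^2$ in place of $M^2$. The statistic $T$ adds $c_k$ back to the white noise data and runs a minimax estimator. Clip the results. A candidate whose ball contains $f$ has risk at most
$$W^*\big((1+\epsilon^2)\sigma^2/\lambda\big)+C/n .$$
Select among the candidates on the held-out samples, using binary responses and multilinear extension as in Theorem 8. Now $D_k$ is the squared $L^2(\rho)$ error, and (7) gives $b=16M^2/m$. Lemma 7 and scaling yield
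$$P_n^*\le\frac{1+\epsilon^2}{(1-\epsilon)(1-3\epsilon)}\,W^*(\sigma^2/n)+C/n .$$

*From regression to white noise.* For $f$ in ball $k$, responses with values $c_k(x)\pm\sigma$ and mean $f(x)$ are admissible. Take a Poisson sample of size $\lambda=(1+\epsilon)n$ with these responses. Average a minimax predictor over its ordered subsamples of size $n$, and output zero if there are none. The risk is at most $P_n^*+C/n$.

Apply Theorem 9(b) to the centered responses, with $((1-\epsilon^2)\sigma^2,\epsilon^2\sigma^2)$ in place of $(\sigma^2,B^2)$. We obtain a white noise estimator $u_k$ at level $v=(1-\epsilon)\sigma^2/n$ with the same risk bound on ball $k$.

By adding and subtracting multiples of an independent noise, an observation at level $(1-\epsilon)v$ can be split into independent observations at levels $v$ and $v'=(1-\epsilon)v/\epsilon$. Compute the $u_k$ from the first. With the second, $G'$, minimize $\|u_k\|^2-2G'(u_k)$. Up to a term free of $k$, this criterion equals
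$$L_k=\|u_k-f\|^2-2\sqrt{v'}\,\Xi'(u_k-f).$$
Lemma 7 applies with $b=2v'$. Together with scaling, it gives
$$W^*(\sigma^2/n)\le(1-\epsilon)^{-2}\,W^*\big((1-\epsilon)v\big)\le(1-\epsilon)^{-3}P_n^*+C/n .\qquad\square$$

## Limits of the Reduction

**Proposition 11.** *(a) A reduction that gives $P(\hat f)\le\kappa R_g(s^2)$ for all denoisers, feature spaces, and admissible laws must have $\kappa\ge\frac12e^{B^2/(2s^2)}$.*

*(b) The supremum of $P_n^*/R_n^*$ over convex classes bounded by $B$ and sets $\mathcal Q$ lies between $1+B^2/\sigma^2$ and $12\max\{1,B^2/\sigma^2\}$.*

*Proof.* Let $\rho$ be uniform on $D$ points, and let $f$ take independent random values $\pm B$. Under Gaussian noise, every predictor has average error at least $B^2(1-n/D)$. We let $D\to\infty$.

For (a), the denoiser $B\operatorname{sign}(z_i)$ has risk $4B^2\Pr(Z>B/s)\le2B^2e^{-B^2/(2s^2)}$. For (b), the denoiser $B^2z_i/M^2$ has risk at most $\sigma^2B^2/M^2$ on the class of all functions bounded by $B$. The upper bound follows from Theorem 6 and scaling. □

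Thus a universal factor requires $s\gtrsim B$, and Theorem 10 cannot hold uniformly over bounded convex classes. The computational cost is also unavoidable.

**Proposition 12.** *Assume that pseudorandom functions exist (Goldreich, Goldwasser, and Micali 1986). Let $B=\sigma=1$, and fix $s$. There are distributions $\rho_n$, classes $\mathcal F_n$, and a polynomial-time denoiser with $\sup_{\mathcal F_n}R_g(s^2)\to0$, such that every polynomial-time predictor has worst-case error at least $1-o(1)$.*

*Proof.* Let $k=\lceil n^{1/4}\rceil$. A feature is a pair $(j,u)$ with $u$ uniform on $\{0,1\}^k$. Independently, $j$ takes each value in $[k]$ with probability $n^{-1/2}$ and is zero otherwise.

Let $F_w$ be a pseudorandom sign function with key $w\in\{0,1\}^k$, and let $\zeta$ be an arbitrary sign function. The class consists of the functions
$$f(0,u)=F_w(u),\qquad f(j,u)=w_j\,\zeta(j,u)\quad(j\ge1).$$

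Under Gaussian noise, the squared responses in block $j\ge1$ have mean $s^2+w_j$. Each block has about $\sqrt n$ samples, so Chebyshev's inequality shows that the block averages recover $w$ with probability $1-\mathcal O(k/\sqrt n)$. Output $F_w$ on block zero and zero elsewhere. The risk is $\mathcal O(k/\sqrt n)$.

Now draw $w$ and $\zeta$ uniformly, and use the admissible responses with values $\pm1$. With probability $1-o(1)$ no feature repeats. The responses outside block zero are then fair coins independent of $w$. A predictor with error at most $1-c$, for a constant $c>0$, would correlate after clipping with $F_w$ at a fresh input. This contradicts pseudorandomness. □

## Conclusions and Future Work

For regression functions bounded by $B$ and noise variance at most $\sigma^2$, the in-sample risk of any Gaussian denoiser at variance $4\max\{\sigma^2,B^2\}$ is attainable on unseen samples, in expectation and within a factor of three. No condition on the features is needed. Over classes that are totally bounded in the sup norm, the transfer costs only $1+\epsilon$ in the risk and the variance, plus $\mathcal O(1/n)$. For convex classes of this kind and a known feature distribution, it also matches the minimax risk of white noise.

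Three questions remain. The first is whether the bounds have high-probability versions with an additive $\log(1/\delta)/n$ term. The second is which natural denoisers admit an efficient reduction, given that Proposition 12 rules out a general one. The third is when the white noise risk is attainable without knowing the feature distribution.

## References

Ashikhmin, A.; Kramer, G.; and ten Brink, S. 2004. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Transactions on Information Theory*.

Bellec, P. C., and Tsybakov, A. B. 2016. Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Brown, L. D.; Cai, T. T.; Low, M. G.; and Zhang, C.-H. 2002. Asymptotic equivalence theory for nonparametric regression with random design. *Annals of Statistics*.

Brown, L. D., and Low, M. G. 1996. Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*.

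Brown, L. D., and Zhang, C.-H. 1998. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*.

Chatterjee, S. 2014. A new perspective on least squares under convex constraint. *Annals of Statistics*.

Deshpande, Y.; Abbe, E.; and Montanari, A. 2017. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*.

Efromovich, S. 1996. On nonparametric regression for iid observations in a general setting. *Annals of Statistics*.

Efromovich, S., and Samarov, A. 1996. Asymptotic equivalence of nonparametric regression and white noise model has its limits. *Statistics & Probability Letters*.

Forster, J., and Warmuth, M. K. 2002. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*.

Goldreich, O.; Goldwasser, S.; and Micali, S. 1986. How to construct random functions. *Journal of the ACM*.

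Golubev, G. K., and Nussbaum, M. 1990. A risk bound in Sobolev class regression. *Annals of Statistics*.

Grama, I., and Nussbaum, M. 2002. Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*.

Guo, D.; Shamai, S.; and Verdú, S. 2005. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*.

Györfi, L.; Kohler, M.; Krzyżak, A.; and Walk, H. 2002. *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Haussler, D.; Littlestone, N.; and Warmuth, M. K. 1994. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.

Hsu, D.; Kakade, S.; and Zhang, T. 2014. Random design analysis of ridge regression. *Foundations of Computational Mathematics*.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Johnstone, I. M. 2019. *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.

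Körner, J., and Marton, K. 1977. Comparison of two noisy channels. In *Topics in Information Theory*.

Krzakala, F.; Xu, J.; and Zdeborová, L. 2016. Mutual information in rank-one matrix estimation. In *IEEE Information Theory Workshop*.

Kur, G.; Putterman, E.; and Rakhlin, A. 2023. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

Last, G., and Penrose, M. D. 2011. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*.

Lugosi, G., and Mendelson, S. 2020. Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*.

Mourtada, J.; Vaškevičius, T.; and Zhivotovskiy, N. 2022. Distribution-free robust linear regression. *Mathematical Statistics and Learning*.

Nishiyama, T., and Sason, I. 2020. On relations between the relative entropy and χ²-divergence, generalizations and applications. *Entropy*.

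Prasadan, A., and Neykov, M. 2025. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. *Electronic Journal of Statistics*.

Reiß, M. 2008. Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics*.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics*.

Wang, S. 2019. A sharper generalization bound for divide-and-conquer ridge regression. In *AAAI Conference on Artificial Intelligence*.

Yang, Y., and Barron, A. 1999. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.
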